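# SEQUENTIAL FILTERING WITH ASSIGNED RISK WHEN THE NOISE SPECTRUM IS UNCERTAIN

Claude

*Autonomous unpublished manuscript*

A periodic signal of unknown Sobolev order $\alpha>\gamma\ge\frac12$ is observed until it can be estimated with an assigned mean integrated squared error. In white noise, sharp adaptation is known to be possible for $\gamma<\alpha\le2\gamma$. We require the risk guarantee for a class of stationary Gaussian noises whose spectral densities are bounded above and below and are Hölder of order $\beta\in(0,1)$. The interval $(\gamma,2\gamma]$ survives if and only if $\beta\ge1/(4\gamma+1)$. For smaller $\beta$ its right end is $\alpha^*=\gamma(1+\beta)/(1-2\gamma\beta)$, even if the stopping time is evaluated under white noise only. For these $\beta$ and all $\alpha>\alpha^*$, with the risk also guaranteed on a given Sobolev ball of order $\gamma$, we find the exact constant of the minimax mean stopping time under white noise. Every optimal stopping time then has a beta limit law at the zero signal.

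## 1. Introduction

Consider the filtering model

$$dY(t)=f(t)\,dt+d\xi(t),\qquad t\ge0, \tag{1.1}$$

where $f$ is real and has period one. The sample size $n$ is the number of observed periods. Write $f(x)=\sum_{j\in\mathbb Z}c_je^{2\pi ijx}$, let $\|\cdot\|$ be the norm of $L_2(0,1)$, and put

$$\mathscr F(\alpha,Q)=\Big\{f:\ \sum_j[1+(2\pi|j|)^{2\alpha}]\,|c_j|^2\le Q\Big\}.$$

A sequential estimate consists of an integer-valued stopping time $\tau$ and an estimate $\hat f$ based on the first $\tau$ periods. Its risk is $E\|\hat f-f\|^2$.

Suppose that $\xi$ is a standard Wiener process and that $\alpha>\frac12$ and $Q$ are known. As $\varepsilon\to0$, the infimum over sequential estimates with risk at most $\varepsilon$ on $\mathscr F(\alpha,Q)$ satisfies

$$\inf\sup_{f\in\mathscr F(\alpha,Q)}E_f\tau=n^*(\alpha,Q,\varepsilon)(1+o(1)),\qquad n^*(\alpha,Q,\varepsilon)=\Big(\frac{P(\alpha,Q)}{\varepsilon}\Big)^{1+1/(2\alpha)}. \tag{1.2}$$

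Here

$$P(\alpha,Q)=[(2\alpha+1)Q]^{1/(2\alpha+1)}\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{2\alpha/(2\alpha+1)}$$

is the constant of Pinsker (1980) [see Efromovich and Pinsker (1989), and (1.4) in Efromovich (1995)].

Efromovich (1995) proved that (1.2) can be attained without knowing $\alpha$ and $Q$ when $\gamma<\alpha\le2\gamma$ for a given $\gamma\ge\frac12$, and that this interval cannot be enlarged. The same doubling of smoothness governs adaptive confidence balls [Cai and Low (2006), Robins and van der Vaart (2006), Bull and Nickl (2013)]. These results concern independent observations. For a fixed sample size, adaptive estimation in (1.1) extends to dependent noises of unknown distribution [Konev and Pergamenshchikov (2010, 2012)]. We ask how far the sequential result extends in this direction.

Let $\hat u(\omega)=\int u(t)e^{-2\pi i\omega t}dt$. We assume that the integrals $\xi(u)=\int u\,d\xi$ are centered and jointly Gaussian, with

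$$E|\xi(u)|^2=\int|\hat u(\omega)|^2S(\omega)\,d\omega .$$

White noise corresponds to $S\equiv1$. Set $[h]_0=\sup|h|$, and $[h]_\beta=\sup_{x\ne y}|h(x)-h(y)|/|x-y|^\beta$ for $0<\beta<1$. Given $0\le\beta<1$, $L>0$ and $0<a<1<b$, the spectral density is known only to belong to

$$\mathscr S=\{S\text{ even}:\ a\le S\le b,\ [S-1]_\beta\le L\}.$$

For $\beta=0$ we take $L<1$, $a=1-L$ and $b=1+L$.

We call an estimate *safe on* $\mathscr F$ if

$$\sup_{f\in\mathscr F,\ S\in\mathscr S}E_{f,S}\|\hat f-f\|^2\le\varepsilon(1+o(1)).$$

All limits are taken as $\varepsilon\to0$ with the other parameters fixed. The symbols $E_0$ and $\Pr_0$ refer to $f=0$ and $S\equiv1$.

Our first result is that a safe estimate can attain (1.2) for all $Q$ and all $\alpha\in(\gamma,\gamma']$ if and only if $\gamma'\le\alpha^*$, where

$$\alpha^*=\begin{cases}\dfrac{\gamma(1+\beta)}{1-2\gamma\beta},&0\le\beta<\dfrac1{4\gamma+1},\\[2mm] 2\gamma,&\dfrac1{4\gamma+1}\le\beta<1.\end{cases} \tag{1.3}$$

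For example, if $\gamma=1$, then the interval is $(1,2]$ for $\beta\ge1/5$ and $(1,11/8]$ for $\beta=1/10$. It is empty for $\beta=0$, however small $L$ is.

The reason for (1.3) is as follows. A random periodic signal contributes spectral lines at the integers. A dip in $S$ of width $n^{-1}$ and depth $n^{-\beta}$ can cancel a line of mass of order $n^{-1-\beta}$ *exactly*, as far as the first $n$ periods are concerned. Thus $N$ harmonics can conceal energy of order $Nn^{-1-\beta}$. Random fluctuations conceal energy of order $N^{1/2}n^{-1}$, as they do in white noise. To guarantee the risk, both quantities must be at most of order $\varepsilon$ for $N\asymp\varepsilon^{-1/(2\gamma)}$. This leads to

$$1+\frac1{2\alpha^*}=\max\Big\{1+\frac1{4\gamma},\ \frac{1+1/(2\gamma)}{1+\beta}\Big\}, \tag{1.4}$$

which is equivalent to (1.3).

Our second result solves the minimax problem for $\alpha>\alpha^*$ and $0<\beta<1/(4\gamma+1)$, including the constant. Here a random sample size is essential, whereas a fixed one attains (1.2). A stronger signal can be concealed only for a shorter time, so it pays to inspect the data at an unpredictable moment. An asymptotically deterministic stopping time needs more than twice as many observations.

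Several ingredients come from earlier work. Trading signal against an uncertain noise level is the idea behind the unknown-variance bound of Baraud (2004) and the "SNR walls" of Tandra and Sahai (2008). Wang, Yang and Tsybakov (2024) study quadratic functionals under correlated noise. Separating spectral lines from a smooth background goes back at least to Hannan (1961) and Priestley (1962). We also use the testing bound of Ingster (1982), the weights of Ermakov (1990), and a duality of the kind familiar from optimal recovery [Donoho and Liu (1991)]. To our knowledge, the boundary (1.3), the constant and the limit law are new.

Section 2 states the results and describes the estimates. Section 3 contains the proofs.

## 2. Filtering with assigned risk in colored noise

Throughout, $\gamma\ge\frac12$.

**THEOREM 2.1.** *Let $0\le\beta<1$ and $\gamma'>\gamma$.*

(a) *If $\gamma'\le\alpha^*$, there is a two-stage estimate, depending only on $\varepsilon,\gamma,\beta$, with the following property. For every $\alpha\in(\gamma,\gamma']$ and $Q>0$ it is safe on $\mathscr F(\alpha,Q)$, and uniformly in $f\in\mathscr F(\alpha,Q)$ and $S\in\mathscr S$,*

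$$E_{f,S}\tau\le(\sup S)\,n^*(\alpha,Q,\varepsilon)(1+o(1)).$$

(b) *If $\gamma'>\alpha^*$, every estimate that is safe on $\mathscr F(\alpha,1)$ for each $\alpha\in(\gamma,\gamma']$ satisfies $E_0\tau/n^*(\gamma',1,\varepsilon)\to\infty$.*

To describe what happens beyond $\alpha^*$, fix $R>0$ and set

$$T_\varepsilon(\alpha,Q)=\inf\sup_{f\in\mathscr F(\alpha,Q)}E_{f,1}\tau,$$

where the infimum is over estimates that are safe on $\mathscr F(\gamma,R)\cup\mathscr F(\alpha,Q)$. Thus the risk is guaranteed for all noises in $\mathscr S$, and the cost is measured under white noise.

The constant comes from an extremal problem. Let $\mathscr W$ be the space of functions $K=\hat w$, where $w$ is real, even, infinitely differentiable and compactly supported in $(-1,1)$. Let $\mathscr K$ consist of those $K\in\mathscr W$ for which $K(0)=1$ and, if $\beta>0$, also $\int K=0$. Define

$$\|K\|_\beta=\sup\Big\{\int Kh:\ [h]_\beta\le1\Big\},\qquad \kappa=\kappa_\beta=\inf_{K\in\mathscr K}\|K\|_\beta . \tag{2.1}$$

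Lemma 3.1 shows that $0<\kappa<\infty$. Put

$$p=\frac{2\gamma(1+\beta)}{2\gamma+1},\qquad m=\big[\kappa L(1+\gamma^{-1})\,n^*(\gamma,R,\varepsilon)\big]^{1/(1+\beta)}. \tag{2.2}$$

**THEOREM 2.2.** *Let $0<\beta<1/(4\gamma+1)$ and $Q>0$. Then*

$$T_\varepsilon(\alpha,Q)=(1+o(1))\begin{cases}n^*(\alpha,Q,\varepsilon),&\gamma<\alpha<\alpha^*,\\[1mm] \dfrac p{p+1}\,m,&\alpha>\alpha^*,\end{cases} \tag{2.3}$$

*and $T_\varepsilon(\alpha^*,Q)\asymp m$. One estimate, which does not depend on $\alpha$ or $Q$, attains all these bounds. If $\alpha>\alpha^*$, then every estimate that is safe on $\mathscr F(\gamma,R)$ and attains (2.3) satisfies*

$$\Pr\nolimits_0(\tau\le zm)\to z^p,\qquad 0\le z\le1. \tag{2.4}$$

By Lemma 3.2, if an estimate is safe on $\mathscr F(\gamma,R)$ and $\tau/m$ tends to a constant under $\Pr_0$, then that constant is at least one. Such an estimate loses at least the factor $1+1/p>2$.

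Now let $\beta=0$. Let $\mathscr C$ be the smallest constant such that $|\Phi(0)|\le\mathscr C\int|\Phi|$ for all integrable entire functions $\Phi$ of exponential type at most $\pi$. Hörmander and Bernhardsson (1993) found that $\mathscr C=0.54092882\ldots$ [see (1.3) in Brevig, Chirre, Ortega-Cerdà and Seip (2022)].

**THEOREM 2.3.** *Let $\beta=0$. Then $\kappa_0=1/(2\mathscr C)=0.9243\ldots$, and for every $\alpha>\gamma$ and $Q>0$,*

$$(1-\kappa_0L)^{1+1/(2\gamma)}+o(1)\ \le\ \frac{T_\varepsilon(\alpha,Q)}{\frac{2\gamma+2}{4\gamma+1}\,\kappa_0L\,n^*(\gamma,R,\varepsilon)}\ \le\ 1+o(1).$$

So a fixed fraction of the sample size for the roughest class is needed, however large $\alpha$ is. The two bounds agree as $L\to0$. We do not determine the exact constant for $\beta=0$ and fixed $L$, at $\alpha=\alpha^*$, or for $\alpha>2\gamma$ when $\beta\ge1/(4\gamma+1)$.

We now construct the estimates. Set $\ell=\ln(1/\varepsilon)$ and

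$$n_0=\lceil\ell^{-1}\varepsilon^{-1-1/(2\alpha^*)}\rceil,\qquad \bar n=\lceil\ell^2\varepsilon^{-1-1/(2\gamma)}\rceil,\qquad B=\lfloor\ell^{-14}\varepsilon^{-1/(2\gamma)}\rfloor .$$

The basic statistics are

$$X_{jl}=\int_{l-1}^le^{-2\pi ijt}dY(t),\qquad y_j(n)=\frac1n\sum_{l=1}^nX_{jl},\qquad z_j(n)=\frac1n\sum_{l=1}^ne^{-2\pi il/n}X_{jl}.$$

Here $y_j(n)$ estimates $c_j$. For $n\ge2$ the statistic $z_j(n)$ contains no signal and measures the noise near frequency $j$.

Let $\Lambda$ be the set of filters $\lambda_j=(1-(|j|/J)^{k/\ell})_+$ with integers $1\le J\le B$ and $1\le k\le\ell^2$. From the first $n_0$ periods compute

$$\hat\rho(\lambda,n)=\sum_{|j|\le B}\Big[(1-\lambda_j)^2\big(|y_j(n_0)|^2-|z_j(n_0)|^2\big)+\frac{n_0}n\lambda_j^2|z_j(n_0)|^2\Big].$$

Let $\hat r(n)=\min_{\lambda\in\Lambda}\hat\rho(\lambda,n)$, which is nonincreasing in $n$. With $\hat\lambda(n)$ a minimizer, put

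$$\hat f_n(x)=\sum_{|j|\le B}\hat\lambda_j(n)y_j(n)e^{2\pi ijx}.$$

The *reserve estimate* stops at $\bar n$ and equals $\sum_{|j|\le\ell\varepsilon^{-1/(2\gamma)}}y_j(\bar n)e^{2\pi ijx}$.

*The estimate for Theorem 2.1.* Stop at the first $n\in(n_0,\bar n)$ with $\hat r(n)\le\varepsilon$ and use $\hat f_n$. If there is no such $n$, use the reserve estimate.

*The estimate for Theorems 2.2 and 2.3.* Define

$$\mu_n=\kappa Ln^{-1-\beta},\qquad N_n=\Big[\frac{(2\gamma+1)R}{2(2\pi)^{2\gamma}\mu_n}\Big]^{1/(2\gamma+1)},\qquad H(n)=2N_n\mu_n .$$

The quantity $H(n)$ will turn out to be the energy that can be concealed up to time $n$. Substitution gives

$$H(n)=\varepsilon(m/n)^p,\qquad R(2\pi N_n)^{-2\gamma}=\frac{H(n)}{2\gamma+1}. \tag{2.5}$$

Take $\eta\in(0,\frac12]$ and $K=\hat w\in\mathscr K$ with $\|K\|_\beta\le(1+\eta)\kappa$. In the proof $\eta$ will tend to zero slowly. Set

$$A_j(n)=\sum_{l,l'=1}^n\frac{w((l-l')/n)}{n(n-|l-l'|)}X_{jl}\overline{X_{jl'}}-\frac{w(0)}n,\qquad V(n)=\sum_{|j|>B}\big(1-(|j|/N_n)^{2\gamma}\big)_+A_j(n).$$

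Let $U$ be the fractional part of $\ell X_{0,n_0+1}$. Choose an inspection time $\nu$ as follows.

- (A) If $\hat r(n_0)\le\varepsilon/\ell$, let $\nu=\max\{n_0+1,\lceil mU^{1/p}\rceil\}$.
- (B) Otherwise let $\nu$ be the first $n\in(n_0,\bar n)$ with $\hat r(n)+H(n)\le\varepsilon$.

Stop at $\nu$ and use $\hat f_\nu$ if

$$V(\nu)\le\eta(H(\nu)+\varepsilon). \tag{2.6}$$

If $\nu$ does not exist or (2.6) fails, use the reserve estimate.

## 3. Proofs

Generic positive constants are denoted by $C$. They do not depend on $\varepsilon,n,j$, or on the choice of $f$ and $S$ within the classes considered. We assume that $\varepsilon$ is small. The lower bounds come first, and the following lemma supplies the shape of the spectral dip.

**LEMMA 3.1.** *We have $0<\kappa<\infty$. For every $\kappa'\in(0,\kappa)$ there is a real even function $g$ such that*

$$[g]_\beta<1,\qquad \hat g(t)=\kappa'\quad\text{for }|t|\le1 .$$

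*It is the product of a Schwartz function and a bounded function with finite $[\cdot]_\beta$.*

**PROOF.** The set $\mathscr K$ is nonempty and $\|K\|_\beta\le\int|K(y)||y|^\beta dy$, so $\kappa<\infty$. If $g_0$ is a real Schwartz function with $\hat g_0=1$ on $[-1,1]$, then $\int Kg_0=1$ on $\mathscr K$. Hence $\kappa\ge1/[g_0]_\beta>0$.

Let $\mathscr H$ be the set of even $h$ with $[h]_\beta\le1$, normalized by $h(0)=0$ if $\beta>0$. The supremum in (2.1) may be restricted to $\mathscr H$. This convex set is compact in the weak-star topology of $L_\infty$ if $\beta=0$, and in the topology of locally uniform convergence if $\beta>0$. In both cases $h\mapsto\int Kh$ is continuous.

By the minimax theorem for separately continuous affine functions on two convex sets, one of them compact [Sion (1958)], some $h\in\mathscr H$ satisfies $\inf_{K\in\mathscr K}\int Kh=\kappa$. An affine function bounded below on an affine space is constant. Therefore $\int Kh=\kappa K(0)$ on $\mathscr K$ and on its linear span.

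For $\beta=0$ this span is $\mathscr W$. For $\beta>0$ it is $\{K\in\mathscr W:\int K=0\}$, so that $\int Kh-\kappa K(0)=c\int K$ on $\mathscr W$ for some $c$. In that case replace $h$ by $h-c$. Since $h$ is even, we obtain

$$\int Kh=\kappa K(0) \tag{3.1}$$

for every complex Schwartz function $K$ whose Fourier transform has compact support in $(-1,1)$.

The function $h$ is bounded. For $\beta>0$ this follows by applying (3.1) to the translates of some $K\in\mathscr W$ with $\int K=1$, which gives $|h(x)|\le\kappa|K(x)|+\int|K(y)||y|^\beta dy$.

Choose $\psi\in\mathscr W$ with $|\psi|\le\psi(0)=1$, and let $g_\delta(y)=h(y)\psi(\delta y)$. By (3.1), $\hat g_\delta(t)=\kappa$ for $|t|\le1-\delta$. Since $h$ is bounded, $\limsup_{\delta\to0}[g_\delta]_\beta\le1$. For small $\delta$, the function

$$g(y)=\frac{\kappa'}{\kappa(1-\delta)}\,g_\delta\Big(\frac y{1-\delta}\Big)$$

has the required properties. □

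**LEMMA 3.2.** *Let $0\le\beta<1$. Put $\vartheta=1$ if $\beta>0$ and $\vartheta=1-\kappa_0L$ if $\beta=0$. Every estimate that is safe on $\mathscr F(\gamma,R)$ satisfies*

$$\limsup\Pr\nolimits_0(\tau\le zm)\le z^p/\vartheta\quad(z>0),\qquad \liminf\frac{E_0\tau}m\ge\vartheta^{1/p}\frac p{p+1}. \tag{3.2}$$

*Moreover, $\kappa_0=1/(2\mathscr C)<1$, so that $\vartheta>0$.*

**PROOF.** We begin with the last assertion. For $K\in\mathscr K$, the function $K(\cdot/2)$ has type at most $\pi$. Hence $\|K\|_0=\int|K|\ge1/(2\mathscr C)$. Conversely, in the definition of $\mathscr C$ it suffices to take real even $\Phi$ with $\Phi(0)=1$. With $\psi$ as above, $\Phi(2(1-\delta)y)\psi(\delta y)$ belongs to $\mathscr K$ and has $L_1$ norm at most $\int|\Phi|/(2-2\delta)$. Thus $\kappa_0=1/(2\mathscr C)$.

Fix $z>0$ and $\kappa'\in(0,\kappa)$, and take $g$ from Lemma 3.1. Put $n=\lfloor zm\rfloor$, $N=\lfloor N_n\rfloor$, $\mu=\kappa'Ln^{-1-\beta}$ and

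$$G(y)=\sum_{1\le|j|\le N}g(y-nj),\qquad S(\omega)=1-Ln^{-\beta}G(n\omega).$$

We check that $S\in\mathscr S$. We have $|g(y)|\le C(1+|y|)^{-2}$, and at most one center $nj$ is closer than $n/2$ to a given point. Thus $\sup|G|\le\sup|g|+Cn^{-2}$, which settles the case $\beta=0$.

For $\beta>0$ choose a constant $M$ with $M^\beta\ge2\sup|G|$. Then $|G(y)-G(y')|\le|y-y'|^\beta$ whenever $|y-y'|\ge M$. If $|y-y'|<M$, the product form of $g$ gives

$$|g(y)-g(y')|\le C(1+|y|)^{-2}|y-y'|^\beta .$$

Treating the nearest center separately, we get $|G(y)-G(y')|\le([g]_\beta+Cn^{-2})|y-y'|^\beta$. Hence $[S-1]_\beta\le L$. Also $S\to1$ uniformly, and so $S\in\mathscr S$.

Let $\varphi_1,\dots,\varphi_{2N}$ be the functions $\sqrt2\cos(2\pi jt)$ and $\sqrt2\sin(2\pi jt)$, $1\le j\le N$. Take $f=\sum_k\theta_k\varphi_k$, where the $\theta_k$ are independent $\mathcal N(0,\mu)$ variables, and add an independent noise with spectral density $S$.

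For real $u\in L_2(0,n)$, the function $|\hat u|^2$ is the Fourier transform of a function supported in $[-n,n]$. Since $\hat g=\kappa'$ on $[-1,1]$, Fubini's theorem yields

$$\int|\hat u(\omega)|^2g(n(\omega-j))\,d\omega=\kappa'n^{-1}|\hat u(j)|^2 .$$

Consequently

$$\operatorname{Var}\xi(u)=\int u^2-\mu\sum_{1\le|j|\le N}|\hat u(j)|^2,\qquad \operatorname{Var}\int uf=\mu\sum_{1\le|j|\le N}|\hat u(j)|^2 .$$

These variances add up to $\int u^2$. Thus, *under this prior, $Y$ is a standard Wiener process on $[0,n]$*. In particular, the event $\{\tau\le n\}$ has probability $\Pr_0(\tau\le n)$.

Since $\operatorname{Cov}(\theta_k,\int u\,dY)=\mu\int_0^nu\varphi_k$, the conditional mean of $\theta_k$ given the first $n$ periods is $\mu\int_0^n\varphi_k\,dY$. Its conditional variance is $\mu(1-n\mu)$. Let $\tilde f$ be the projection of $\hat f$ on the ball $\{\|\cdot\|^2\le H(n)\}$. On $\{\tau\le n\}$ it depends only on the first $n$ periods, so its Bayes risk satisfies

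$$E\|\tilde f-f\|^2\ge2N\mu(1-n\mu)\Pr\nolimits_0(\tau\le n). \tag{3.3}$$

By (2.5), the prior means of the Sobolev sum of order $\gamma$ and of $\|f\|^2$ are $(\kappa'/\kappa+o(1))R$ and $(\kappa'/\kappa+o(1))H(n)$. Their relative variances are $O(1/N)$. Thus, with probability tending to one, $f\in\mathscr F(\gamma,R)$ and $\|f\|^2\le H(n)$. For such $f$, projection does not increase the loss. The remaining $f$ contribute $o(\varepsilon)$ by the Cauchy–Schwarz inequality, because $E\|\tilde f-f\|^4\le C\varepsilon^2$.

The left-hand side of (3.3) is therefore at most $\varepsilon(1+o(1))$. On the right,

$$2N\mu=(\kappa'/\kappa+o(1))\,\varepsilon z^{-p},\qquad 1-n\mu\ge\vartheta+o(1).$$

Letting $\kappa'\uparrow\kappa$ proves the first inequality in (3.2). By Fatou's lemma, $\liminf E_0\tau/m\ge\int_0^\infty(1-z^p/\vartheta)_+dz$, which is the second. □

**PROOF OF THEOREM 2.1(b).** Suppose first that $\alpha^*<\gamma'\le2\gamma$. By (1.4), there is $\alpha\in(\gamma,\gamma')$ with

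$$\frac{1+1/(2\alpha)}{1+\beta}>1+\frac1{2\gamma'}.$$

Lemma 3.2, with $(\alpha,1)$ in place of $(\gamma,R)$, gives the assertion.

If $\gamma'>2\gamma$, white noise alone gives the obstruction, as in Efromovich (1995). We include the argument for fixed radii. Choose $\alpha\in(\gamma,\gamma'/2)$, $N=\lfloor c\varepsilon^{-1/(2\alpha)}\rfloor$ and $d$ with $Nd^2=25\varepsilon$. For small $c$, all the signals $\sum_{j=1}^N\pm d\sqrt2\cos(2\pi jt)$ belong to $\mathscr F(\alpha,1)$.

Take independent symmetric signs and $n=\lceil\ell n^*(\gamma',1,\varepsilon)\rceil$. On $[0,n]$, the chi-square divergence of this mixture from $\Pr_0$ is

$$\cosh^N(nd^2)-1\le\exp(Nn^2d^4/2)-1\to0 .$$

On the event $\{\tau\le n,\ \|\hat f\|^2\le4\varepsilon\}$, the loss at each of these signals is at least $9\varepsilon$. This event therefore has probability at most $\frac19+o(1)$ under the mixture, and hence under $\Pr_0$. Also $\Pr_0(\|\hat f\|^2>4\varepsilon)\le\frac14+o(1)$. It follows that $E_0\tau\ge n/2$. □

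For the upper bounds we need the means and the fluctuations of the quadratic statistics.

**LEMMA 3.3.** *Uniformly in $j$, $f$ and $S\in\mathscr S$, both $E|y_j(n)-c_j|^2$ and $E|z_j(n)|^2$ equal $S(j)/n+O(n^{-1-\beta})$. For fixed $K\in\mathscr K$,*

$$EA_j(n)=|c_j|^2(1+O(n^{-1}))+\Delta_j,\qquad |\Delta_j|\le L\|K\|_\beta\,n^{-1-\beta}+O(n^{-3}),$$

*and $\Delta_j=0$ if $S\equiv1$.*

**PROOF.** Write $X_{jl}=c_j+\xi_{jl}$ and $s(x)=\sin^2(\pi x)/(\pi x)^2$. Then

$$E\,\xi_{j,l+k}\overline{\xi_{jl}}=\int e^{2\pi ikx}s(x)S(j+x)\,dx,\qquad \sum_{k\ne0}s(x+k)=1-s(x)\le Cx^2. \tag{3.4}$$

Let $F_n(x)=n^{-1}|\sum_{l=1}^ne^{2\pi ilx}|^2$ be the Fejér kernel. The first two expectations are

$$n^{-1}\int F_n(x-x_0)s(x)S(j+x)\,dx,$$

with $x_0=0$ and $x_0=1/n$, respectively. We have $\int F_n(x-x_0)s(x)\,dx=1$. By periodicity and (3.4), replacing $S(j+x)$ by $S(j)$ changes the integral by at most

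$$C\int_{-1/2}^{1/2}F_n(x-x_0)(|x|^\beta+x^2)\,dx\le Cn^{-\beta}.$$

The last bound uses $\beta<1$ and $F_n(x)\le C\min\{n,(nx^2)^{-1}\}$ for $|x|\le3/4$.

The coefficient of $|c_j|^2$ in $EA_j(n)$ is $n^{-1}\sum_kw(k/n)=1+O(n^{-1})$. For white noise the remaining terms cancel. Poisson summation gives

$$n^{-1}\sum_kw(k/n)e^{2\pi ikx}=\sum_kK(n(x-k)).$$

Hence, in general,

$$\Delta_j=\sum_k\int K(n(x-k))\,s(x)\,(S(j+x)-1)\,dx .$$

Drop the terms with $k\ne0$, and replace $s$ by $1$ in the term with $k=0$. By (3.4), the total error is at most $C\int|K(nx)|x^2dx=O(n^{-3})$. What remains is $n^{-1}\int K(y)(S(j+y/n)-1)\,dy$. The bound follows from (2.1), since $[S(j+\cdot/n)-1]_\beta\le Ln^{-\beta}$. □

**LEMMA 3.4.** *Let $M$ be a Hermitian $n\times n$ matrix with entries bounded by $C_0n^{-2}$. Let $v_j\in[0,1]$ vanish for $|j|>N$, where $N\ge1$. Put $X_j=(X_{j1},\dots,X_{jn})^{\mathsf T}$ and*

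$$q=\sum_jv_jX_j^*MX_j,\qquad I_v=\sum_jv_j|c_j|^2 .$$

*With probability at least $1-4e^{-\ell^2}$,*

$$|q-Eq|\le\ell^{-2}I_v+C\ell^4N^{1/2}n^{-1},$$

*where $C$ depends only on $C_0$ and $b$.*

**PROOF.** The functions $e^{-2\pi ijt}1_{[l-1,l)}(t)$ are orthonormal, and $S\le b$. So the covariance matrix of the real and imaginary parts of all the $\xi_{jl}$ has operator norm at most $b$.

The Hilbert–Schmidt norm of $M$ is at most $C_0/n$. After diagonalization, the centered quadratic part of $q$ is therefore $W=\sum_kd_k(\zeta_k^2-1)$, where the $\zeta_k$ are independent standard normal variables and $d^2:=\sum_k d_k^2\le CNn^{-2}$. If $d>0$, then $E\exp\{\pm W/(4d)\}\le e^{1/8}$. Thus $|W|\le C\ell^2N^{1/2}n^{-1}$ with probability at least $1-2e^{-\ell^2}$.

The linear part of $q$ is centered Gaussian with variance at most $CI_v/n$. With probability at least $1-2e^{-\ell^2}$, its absolute value is at most

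$$C\ell(I_v/n)^{1/2}\le\ell^{-2}I_v+C\ell^4/n .$$

Adding the two bounds proves the lemma. □

**PROOF OF THEOREM 2.1(a).** The bounds (3.5)–(3.10) below hold for all $0\le\beta<1$ and will be used for both estimates. By (1.4),

$$\ell^4B^{1/2}n_0^{-1}+Bn_0^{-1-\beta}\le2\ell^{-2}\varepsilon. \tag{3.5}$$

Define

$$\rho(\lambda,n)=\sum_{|j|\le B}\Big[(1-\lambda_j)^2|c_j|^2+\frac{\lambda_j^2S(j)}n\Big],\qquad \mathcal L(\lambda,n)=\sum_{|j|\le B}|\lambda_jy_j(n)-c_j|^2,$$

and let $D=\sum_{|j|>B}|c_j|^2$. Then $\|\hat f_n-f\|^2=\mathcal L(\hat\lambda(n),n)+D$.

Apply Lemmas 3.3 and 3.4 to the three quadratic sums in $\hat\rho$ and to $\sum_j\lambda_j^2|y_j(n)-c_j|^2$. For the sums that contain no signal, use the lemmas with $f=0$. The remaining random term in $\mathcal L$ is

$$-2\operatorname{Re}\sum_j\lambda_j(1-\lambda_j)\overline{c_j}\,(y_j(n)-c_j).$$

It is centered Gaussian with variance at most $C\rho(\lambda,n)/n$, and it is bounded in the same way as the linear part in Lemma 3.4.

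By (3.5) and a union bound, there is an event $\Omega$ with $\Pr(\Omega^c)\le\varepsilon^{-C}e^{-\ell^2}$ on which

$$|\hat\rho-\rho|+|\mathcal L-\rho|\le C\ell^{-2}(\rho+\varepsilon)\quad\text{for all }\lambda\in\Lambda,\ n_0\le n\le\bar n. \tag{3.6}$$

In particular, on $\Omega$ we have $\hat r(n)\ge-C\ell^{-2}\varepsilon$ and

$$\|\hat f_n-f\|^2\le\hat r(n)+D+C\ell^{-2}\varepsilon\quad\text{whenever }\hat r(n)\le\varepsilon. \tag{3.7}$$

Two contributions are negligible on every $\mathscr F(\alpha,Q)$ with $\alpha\ge\gamma$. First, the risk of the reserve estimate is at most $C\varepsilon(\ell^{-1}+\ell^{-2\gamma})=o(\varepsilon)$. This also bounds its contribution on any event. Second, $\tau\le\bar n$, and the loss of every $\hat f_n$ is at most

$$\|f\|^2+\sum_{n\le\bar n}\sum_{|j|\le B}|y_j(n)-c_j|^2,$$

whose second moment is at most $\varepsilon^{-C}$. Hence events of probability at most $\varepsilon^{-C}e^{-\ell^2}$ contribute $o(\varepsilon)$ to the risk and $o(1)$ to $E\tau$. We disregard such events from now on.

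Let $f\in\mathscr F(\alpha,Q)$ with $\alpha>\gamma$. Then

$$D\le QB^{-2\alpha}=o(\ell^{-2}\varepsilon). \tag{3.8}$$

Together with (3.7), this proves that the estimate is safe.

To bound the stopping time, put $\sigma=\sup S$ and choose the filter exponent $k/\ell\in[\alpha,\alpha+1/\ell]$. Then $(1-\lambda_j)^2\le(|j|/J)^{2\alpha}$. Comparing $\sum_j\lambda_j^2$ with an integral, we find for $J\to\infty$ that

$$\rho(\lambda,n)\le Q(2\pi J)^{-2\alpha}+(1+o(1))\frac{4\alpha^2}{(\alpha+1)(2\alpha+1)}\,\frac{\sigma J}n. \tag{3.9}$$

The minimizing $J$ has order $n^{1/(2\alpha+1)}$. Therefore, if $n_0\le n\le\bar n$ and $n^{1/(2\alpha+1)}=o(B)$, then on $\Omega$

$$\hat r(n)\le(1+o(1))P(\alpha,Q)(\sigma/n)^{2\alpha/(2\alpha+1)}+C\ell^{-2}\varepsilon. \tag{3.10}$$

For $\gamma<\alpha\le\alpha^*$ and fixed $\delta>0$, the number $n=\lceil(1+\delta)\sigma n^*(\alpha,Q,\varepsilon)\rceil$ lies in $(n_0,\bar n)$ and satisfies these conditions. Then (3.10) gives $\hat r(n)\le\varepsilon$, so $\tau\le n$ on $\Omega$. Since $\delta$ is arbitrary, the proof is complete. □

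**PROOF OF THEOREMS 2.2 AND 2.3.** Now $0\le\beta<1/(4\gamma+1)$. Thus $1/p=1+1/(2\alpha^*)$, $n_0=o(m)$ and $m=o(\bar n)$.

Since $0\in\mathscr F(\alpha,Q)$, the lower bounds for $\alpha\ge\alpha^*$ follow from Lemma 3.2. For $\beta=0$ we use here that $\alpha^*=\gamma$ and

$$\frac p{p+1}\,m=\frac{2\gamma+2}{4\gamma+1}\,\kappa_0L\,n^*(\gamma,R,\varepsilon).$$

The lower bound for $\alpha<\alpha^*$ follows from (1.2).

We turn to the second estimate of Section 2, beginning with the test (2.6). Put $v_j=(1-(|j|/N_n)^{2\gamma})_+$ for $|j|>B$ and $v_j=0$ otherwise. Then

$$\mu_n\sum_jv_j\le\frac{2\gamma}{2\gamma+1}H(n),\qquad \frac{\ell^4N_n^{1/2}}{nH(n)}\le C\ell^4n^{\beta-(1+\beta)/(4\gamma+2)} .$$

The last exponent is negative because $\beta<1/(4\gamma+1)$.

Lemmas 3.3 and 3.4 now give a threshold $\varepsilon(\eta)>0$, independent of $f$ and $S$, with the following property. If $\varepsilon\le\varepsilon(\eta)$, then outside an event of probability at most $4\bar ne^{-\ell^2}$,

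$$|V(n)-I_v|\le\eta I_v+\eta H(n)+(1+\eta)\frac{2\gamma}{2\gamma+1}H(n),\qquad n_0\le n\le\bar n. \tag{3.11}$$

For $S\equiv1$ the last term can be omitted. We let $\eta\to0$ so slowly that $\varepsilon\le\varepsilon(\eta)$ and $\eta\ge1/\ell$. This choice does not involve $\alpha$ or $Q$. From now on, (3.11) is included in the definition of $\Omega$.

We also need the conditional law of $U$. For $u$ supported in $[0,n_0]$,

$$\operatorname{Var}\xi(1_{[n_0,n_0+1)}-u)\ge a .$$

Given the first $n_0$ periods, $\ell X_{0,n_0+1}$ is therefore normal with variance at least $a\ell^2$. Any normal density $\phi$ satisfies $\sum_k\phi(x+k)\le1+\max\phi$. Hence

$$\text{the conditional density of }U\text{ is at most }1+C/\ell. \tag{3.12}$$

*The risk.* In both cases (A) and (B) we have $\hat r(\nu)\le\varepsilon$. By (3.7) and (3.8), the estimate is safe on every $\mathscr F(\alpha,Q)$ with $\alpha>\gamma$.

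Let $f\in\mathscr F(\gamma,R)$ and $S\in\mathscr S$. Since $1-v_j\le(|j|/N_n)^{2\gamma}$ for $|j|>B$, relation (2.5) yields $D\le I_v+H(n)/(2\gamma+1)$. On $\Omega$, if (2.6) holds, then (3.11) with $n=\nu$ gives

$$(1-\eta)I_v\le\Big(\frac{2\gamma}{2\gamma+1}+3\eta\Big)H(\nu)+\eta\varepsilon .$$

Consequently

$$D':=(D-2\eta\varepsilon)_+\le(1+8\eta)H(\nu). \tag{3.13}$$

In case (B), $\hat r(\nu)+H(\nu)\le\varepsilon$, and hence $H(\nu)\le\varepsilon(1+o(1))$ on $\Omega$. By (3.7) and (3.13), the loss on $\Omega\cap\{\tau=\nu\}$ is at most $\varepsilon(1+o(1))$.

In case (A), $\hat r(\nu)\le\varepsilon/\ell$, and $H(\nu)\le\varepsilon/U$ by (2.5). The loss on $\Omega\cap\{\tau=\nu\}$ is then at most

$$o(\varepsilon)+D'\,1\{D'U\le(1+8\eta)\varepsilon\}.$$

The number $D'$ is not random. By (3.12), the conditional expectation of this bound given the first $n_0$ periods is at most $\varepsilon(1+o(1))$, whatever the value of $D'$.

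The choice between (A) and (B) depends only on those periods. Averaging, and adding the negligible contributions, we conclude that the estimate is safe on $\mathscr F(\gamma,R)$.

*The stopping time.* Let $S\equiv1$ and $f\in\mathscr F(\alpha,Q)$ with $\alpha>\gamma$. By (3.8), (3.11) and $\eta\ge1/\ell$, on $\Omega$ we have

$$V(n)\le2D+\eta H(n)\le\eta(H(n)+\varepsilon),\qquad n_0\le n\le\bar n .$$

Thus $\tau=\nu$ on $\Omega$ whenever $\nu$ exists.

If $\alpha>\alpha^*$, then (3.10) applies with $n=n_0$ and gives $\hat r(n_0)\le C\ell^{-2}\varepsilon$. So case (A) occurs on $\Omega$, and by (3.12),

$$E_{f,1}\tau\le n_0+1+(1+C/\ell)\,m\int_0^1u^{1/p}du+o(1)=\frac p{p+1}\,m\,(1+o(1)).$$

If $\alpha<\alpha^*$, write $n^*=n^*(\alpha,Q,\varepsilon)$. Then $m=o(n^*)$ and $H(n^*)=o(\varepsilon)$. In case (A), $\nu\le m+1=o(n^*)$. In case (B), (3.10) shows that on $\Omega$ the time $\nu$ exists and is at most $\lceil(1+\delta)n^*\rceil$, for any fixed $\delta>0$.

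If $\alpha=\alpha^*$, then $n^*\asymp m$, and (2.5) and (3.10) give $\nu\le Cm$ on $\Omega$ in both cases. This proves all the upper bounds.

*The limit law.* Let $\beta>0$ and $\alpha>\alpha^*$, and consider any estimate that is safe on $\mathscr F(\gamma,R)$ and attains (2.3). Under $\Pr_0$ the variables $\tau/m$ are tight. Let $Z$ be a weak limit along a subsequence. Then $EZ\le p/(p+1)$, while Lemma 3.2 gives $\Pr(Z<z)\le z^p$ for all $z>0$. Thus $Z$ is stochastically at least as large as a $\mathrm{Beta}(p,1)$ variable, and its mean is no larger. The two laws coincide, which proves (2.4). □
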